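# Scoring Is as Hard as Generating: Preference Models Beat Reward Models Even Without Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

General preference models in Reinforcement Learning from Human Feedback (RLHF) are usually justified by cyclic preferences, which no reward function can represent. We prove that they have a second advantage, which persists when there are no cycles. Assuming one-way functions, we construct a total order on responses that a fixed polynomial-time model compares without error, but that a reward model can score only if it is about as capable as the policy being scored. For a base policy with $W$ parameter bits, efficient reward models with slightly fewer than $W$ bits rank its responses at chance. Optimizing against them gives negligible improvement at every KL coefficient, while $W$ bits suffice for perfect scores. For reward models of bounded output precision, a version of this result is unconditional. Assuming one-way permutations, we also give a transitive preference whose Nash policy is not approached by the optimal policy of any polynomial-size reward model. Two converses complete the picture. A reward model that can sample a near-Nash policy can replace any preference model, cyclic or not. On efficiently samplable ordered data, comparing is easier than scoring if and only if one-way functions exist.

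## 1 Introduction

RLHF improves a language model $\pi_0$ using comparisons between two responses $a^1,a^2\in\mathcal A$ to a prompt $x\sim d_0$. The reward-based approach fits a scalar $R(x,a)$ through the Bradley–Terry (BT) model and then maximizes it under a KL penalty [26]. The general approach fits a function $P^*(x,a^1,a^2)$ that reads both responses, and then solves a game between two policies [25, 37].

The standard argument for the general approach is that human preferences contain cycles. Ye et al. [37], who developed its statistical theory, also report evidence of a different kind. With the same backbone and data, their preference model beats a BT reward model on reasoning tasks: 80.7 against 74.2 with a 2B backbone, and 94.8 against 87.8 with an 8B backbone. They note that a 0.4B preference model [22] rivals a 13B reward model, and suggest that preference models are more efficient and generalize better. Cycles are an unlikely explanation, since a preference for correct over incorrect solutions has none. We therefore study the following case.

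**Definition 1 (Ordered Preference).** A preference $P^*$ is *ordered* if every prompt $x$ has a total preorder on $\mathcal A$ such that $P^*(x,a^1,a^2)$ equals $1$, $1/2$ or $0$ when $a^1$ is above, tied with, or below $a^2$.

Here a perfect reward function always exists: count the responses below $a$. Multiplying this count by $t$ gives a BT model within $e^{-t}$ of $P^*$. The remaining question is one of cost:

> *If a small model can compare responses, and its comparisons are transitive, can a small model score them?*

We show that the answer is no. In the worst case, the cost of scoring is set by the *policy*, however simple the preference is. Table 1 summarizes the results.

**Table 1.** Worst-case requirements for ordered preferences. Here $\lambda$ is a security parameter, $M$ is the number of responses the base policy uses per prompt, and $n$ is the response length.

| Setting | Preference model | Reward model |
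|---|---|---|
| The policy computes a function $F$ | independent of $F$ | must predict $F$ |
| The policy has $W$ parameter bits | no parameters | needs $W-4M\lambda$ bits; $W$ suffice |
| Few parameters, $B$-bit scores | exact | best advantage over chance is $\Theta(B/n)$ |
| Specifying a near-Nash policy | polynomial size | no polynomial size suffices |

Our contributions are as follows.

- **Generating is enough for scoring.** A reward model that can sample a near-Nash policy can replace any preference model. Cycles add no further cost (Theorem 1).
- **Scoring is as hard as generating.** For one fixed total order, any useful reward model must predict what the policy computes (Theorem 2) and must have essentially as many parameters as the policy (Theorem 3).
- **The game formulation is strictly more expressive for efficient models, even without cycles** (Theorem 4). On samplable data, the gap between comparing and scoring is equivalent to the existence of one-way functions (Theorem 5).

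## 2 Problem Formulation

We use the formulation of [37]. The response set is finite, and $P^*(x,a^1,a^2)=1-P^*(x,a^2,a^1)\in[0,1]$. A policy in place of a response denotes an expectation.

**Nash Gap.** For $\eta>0$, the suboptimality of a policy in the KL-regularized game is

$$\mathrm{Gap}(\pi)=\max_{\pi'}\mathbb E_{x\sim d_0}\Big[P^*(x,\pi',\pi)-\tfrac12-\eta^{-1}D_{\rm KL}(\pi'\|\pi_0)+\eta^{-1}D_{\rm KL}(\pi\|\pi_0)\Big].$$

The Nash policy $\pi_*$ has gap zero at every prompt [25], and $\mathrm{Gap}(\pi_0)\le 1/2$.

**Reward Pipelines.** A *$B$-bit reward model* is a function $R(x,a)\in\{0,\dots,2^B-1\}$. Fixed-point scores have this form after rescaling.

**Definition 2 (Reward Pipeline).** A pipeline $\rho$ is a reward model $R$ together with one of the following policies $\pi_\rho$:

1. the KL-regularized maximizer $\pi_\rho\propto\pi_0e^{\tau R}$ for some $\tau\in(0,\infty]$, where $\tau=\infty$ denotes the limit;
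2. the best-of-$k$ policy for some $k\ge1$, which draws $k$ responses from $\pi_0$ and returns the first one of highest score.

We do not restrict how $R$ is trained.

**Ranking Accuracy.** Let $\chi=2P^*-1$. Let $x\sim d_0$, and let $a^1\sim\pi_D^1(\cdot|x)$ and $a^2\sim\pi_D^2(\cdot|x)$ be drawn independently. Define

$$\mathrm{acc}(R)=\tfrac12+\tfrac12\mathbb E\big[\chi(x,a^1,a^2)\,\mathrm{sgn}\big(R(x,a^1)-R(x,a^2)\big)\big].$$

Chance level is $1/2$. The best possible value is $\mathrm{acc}^*=\frac12+\frac12\mathbb E|\chi|$, which the preference model attains.

**Signal of a Pipeline.** Suppose that $P^*$ is ordered and that $\pi_0(\cdot|x)$ is uniform on $M$ responses without ties. The *rank* of one of these responses is the number of the others below it.

**Definition 3 (Signal).** Take $\pi_D^1=\pi_D^2=\pi_0$, and let $Q_\rho$ be the law of the rank of $a$ when $x\sim d_0$ and $a\sim\pi_\rho(\cdot|x)$. Then

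$$\mathrm{sig}(\rho)=\max\Big\{\big|\mathrm{acc}(R)-\tfrac12\big|,\ \mathrm{TV}\big(Q_\rho,\mathrm{Unif}\{0,\dots,M-1\}\big)\Big\}.$$

A pipeline with small signal leaves the distribution of response quality essentially unchanged. In particular, $\mathrm{sig}(\rho)\le\epsilon$ implies

$$\mathbb E_xP^*(x,\pi_\rho,\pi_0)\le\frac12+\epsilon,\qquad \mathrm{Gap}(\pi_\rho)\ge\frac12-\frac1{2M}-\epsilon-\frac{\ln M}{\eta}.\tag{1}$$

The first bound holds because rank $r$ wins against $\pi_0$ with probability $(r+\frac12)/M$. For the second, let $\pi'$ play the top response.

By contrast, a tournament among $k$ samples judged by $P^*$, as used in [37], wins against $\pi_0$ with probability at least $1-\frac1{k+1}-\frac1{2M}$. Indeed, a fresh sample exceeds all $k$ samples with probability at most $1/(k+1)$, and ties the winner with probability $1/M$.

**Computational Assumption.** Since a perfect reward function exists, a lower bound for unrestricted precision has to be computational.

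**Assumption 1.** There are one-way functions secure against polynomial-size circuits.

Equivalently, there is a pseudorandom generator $G=(G_0,G_1):\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ (Lemma 7).

**Notations.** We write $\mathrm{negl}(\lambda)$ for a function that is $\lambda^{-\omega(1)}$. A polynomial-size reward model is a Boolean circuit of size polynomial in $\lambda$. This allows any architecture, any polynomial output precision, and any polynomially long deterministic chain of thought. Related work is discussed in Section 7.

## 3 Reward Models from Reference Responses

The natural way to turn comparisons into scores is to compute a win rate against reference responses [25, 33]. Given a sampler for a policy $\pi$, fix $m$ strings of coins, and let $b_k(x)$ be its output on prompt $x$ with the $k$-th string. Define

$$R_{\pi,m}(x,a)=\frac1m\sum_{k=1}^mP^*\big(x,a,b_k(x)\big).$$

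This reward model makes $m$ calls to the policy and $m$ calls to the preference model.

**Theorem 1** (proof in Appendix A). *In each of the following statements, the coins can be fixed so that the bound holds.*

*(a) For every preference $P^*$ and every policy $\pi$, the policy $\tilde\pi\propto\pi_0\exp(\eta R_{\pi,m})$ satisfies*
$$\mathrm{Gap}(\tilde\pi)\le\sqrt{2\eta\,\mathrm{Gap}(\pi)}+2\eta/\sqrt m.$$

*(b) For every ordered preference, $\mathrm{acc}(R_{\pi_D^2,m})\ge\mathrm{acc}^*-1/(m+1)$.*

So cycles do not prevent a reward model from specifying the Nash policy. The drawback is that this reward model contains the policy. One might expect transitivity to remove that drawback. The next section shows that it does not.

## 4 Scoring Is as Hard as Generating

### 4.1 Setup

**An Order That Is Easy to Compare.** A *seed* is a string in $\{0,1\}^\lambda$. A *term of level $0$* is a seed or the symbol $\ast$. A *term of level $k\ge1$* is a seed or a pair $\langle c,c'\rangle$ of terms of level $k-1$. The left and right children of a pair are its two entries. The children of a seed $s$ are $G_0(s)$ and $G_1(s)$. A short term therefore names an exponentially large tree.

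> **Algorithm 1.** $\mathrm{Compare}(k,c,c')$, for distinct terms $c,c'$ of level $k$.
>
> 1. If $k=0$, order seeds lexicographically, placing $\ast$ above those that start with 0 and below those that start with 1.
> 2. Otherwise, if the left children differ as terms, return $\mathrm{Compare}(k-1,\cdot,\cdot)$ on them.
> 3. Otherwise, if the right children differ as terms, return $\mathrm{Compare}(k-1,\cdot,\cdot)$ on them.
> 4. Otherwise, compare the encodings of $c$ and $c'$ lexicographically.

At level $k\ge1$ this is the lexicographic order on triples (left child, right child, encoding). By induction it is a total order, for any function $G$. There is at most one recursive call per level, and the terms do not grow. A comparison at level $\lambda$ thus takes polynomial time and at most $2\lambda$ evaluations of $G$.

Fix a natural prefix-free encoding of terms and a sufficiently large $n=O(\lambda^2)$. We order the $n$-bit strings that are zero-padded encodings of level-$\lambda$ terms by Algorithm 1. All other $n$-bit strings go below them, in lexicographic order.

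**Two Settings.** Let $M=2^h\ge2$. A response consists of $h$ blocks of $n$ bits. Two responses are compared at their first differing block. This total order defines $P^*$, which ignores the prompt and has no parameters. We treat two settings together, each with a seed length $\ell$ and an error level $\epsilon_0$.

- **(U) Unconditional.** Here $n\ge2$ is a power of two and blocks are compared as integers, so the larger number wins. Every $B$-bit reward model is allowed, whatever its running time. Set $\ell=3n(M-1)$ and $\epsilon_0=10M(B+2h)/n$.
- **(C) Computational.** Assumption 1 holds, $M\le\mathrm{poly}(\lambda)$, and blocks are ordered as above. Every reward model of size at most $S(\lambda)$ is allowed, where $S$ is an arbitrary polynomial. Set $\ell=2\lambda(M-1)$. Here $\epsilon_0$ is a negligible function that depends only on $G$, $S$ and $M$.

**The Base Policy.** Appendix B constructs a polynomial-time map $\mathsf L$ from $\ell$-bit strings to lists of $M$ distinct responses. A *task* is any Boolean function $F$ with a distribution $\nu$ on its inputs, which we call questions. A prompt is $x=(q_1,\dots,q_\ell)\sim\nu^\ell$. The base policy $\pi_0^F$ answers the questions and returns a uniformly random member of the list

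$$\mathsf L\big(F(q_1),\dots,F(q_\ell)\big).$$

### 4.2 Lower Bounds for Reward Models

The preference does not depend on $F$. Nevertheless, any useful reward model does.

**Theorem 2** (proof in Appendix B.3). *In either setting, let $(F,\nu)$ be any task. Suppose that an allowed pipeline with reward model $R$ has $\mathrm{sig}(\rho)\ge\epsilon_0+\gamma$ for the base policy $\pi_0^F$, where $\gamma>0$. Then there is a predictor $\hat F$ with*

$$\Pr_{q\sim\nu}\big[\hat F(q)=F(q)\big]\ge\frac12+\frac\gamma\ell .$$

*The predictor makes at most $M$ parallel calls to $R$, with some inputs hard-wired. The rest of it is a circuit whose size is a fixed polynomial in $n,M,B$.*

The theorem transfers hardness from $F$ to scoring. If $F$ is unpredictable for small circuits, small reward models fail. Since the calls are parallel, the same is true of depth: if $F$ is unpredictable without a long sequential computation, shallow reward models fail. For the number of parameters, the threshold is sharp and needs no hardness assumption on $F$.

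**Theorem 3** (proof in Appendix B.4). *In either setting, for all integers $W,\kappa\ge1$, there are a prompt distribution and base policies $\pi_0^w$, indexed by $w\in\{0,1\}^W$ and samplable from $(w,x)$ in time $\mathrm{poly}(W,n,M,\kappa)$, with the following properties.*

*(a) Let $\mathcal R$ be any class of allowed pipelines with*
$$\log_2|\mathcal R|\le W-\ell-M-3\kappa.$$
*For all but a $2^{-\kappa}$ fraction of $w$, every $\rho\in\mathcal R$ has $\mathrm{sig}(\rho)\le\epsilon_0+2^{-\kappa}$ for the base policy $\pi_0^w$.*

*(b) There is an $(h+1)$-bit reward model, computable in polynomial time from $(w,x,a)$, that ranks the responses of $\pi_0^w$ perfectly.*

In setting (C), take $\kappa=\lambda$ and let $W$ be any polynomial in $\lambda$. Then a pipeline described by at most $W-4M\lambda$ bits, including its $\tau$ or $k$, has negligible signal. By (1), its policy does not beat the base policy. For large $M$ and $\eta\gg\ln M$, its Nash gap is at least $\frac12-o(1)$.

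Part (a) holds for the whole class at once. It therefore applies even when training has unlimited labels, unlimited computation and access to $w$.

The unconditional bound has the right dependence on precision.

**Proposition 1** (proof in Appendix B.4). *Consider the order on $n$-bit integers and let $3\le B\le n$. There is a class of $2^{O(n)}$ reward models with $B$-bit outputs that, for every data distribution, contains a model with*
$$\mathrm{acc}(R)-\tfrac12\ge\frac{\mathrm{acc}^*-1/2}{2\lceil n/(B-2)\rceil}.$$

**Key Ideas.** We first seek a random pair of responses whose order is uncorrelated with every product $f(a^1)g(a^2)$. A comparison of two $B$-bit scores is a sum of $B$ averages of such products, so it is uncorrelated with the order too. For a total order on $n$-bit strings, the smallest achievable correlation is $\Theta(1/n)$ [32]. This suffices for (U), but says nothing once $B\ge n$.

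The main step is to make the correlation negligible when $f$ is efficient. One response is a seed. The other names the part of the seed's tree to the left of a random leaf. Algorithm 1 walks to that leaf and reads its first bit. The first response contains the bit but not its location, and the second contains the location but cannot predict the bit.

We then arrange independent pairs in a binary tree, which makes the whole rank of a selected response nearly uniform. Finally, the policy replaces the random bits by values of $F$. A reward model can notice this replacement only by predicting $F$.

## 5 Nash Policies Beyond Efficient Rewards

In Section 4, a reward model as large as the base policy succeeds. Without a bound on computation, reward models also specify every Nash policy, because $\pi_*\propto\pi_0\exp(\eta P^*(x,\cdot,\pi_*))$. This fails for efficient models, even when the base policy is trivial and the preference is ordered.

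**Theorem 4** (proof in Appendix C). *Suppose that $G$ is injective, which can be arranged if one-way permutations exist. There are a polynomial-time ordered preference, a polynomial-time samplable prompt distribution and a polynomial $\eta(\lambda)$ such that the following holds with $\pi_0$ uniform on all responses. For every polynomial $S$ and all large $\lambda$, every pipeline whose reward model has size at most $S(\lambda)$ satisfies*

$$\mathrm{Gap}(\pi_\rho)\ge\frac12-\frac2\lambda,\qquad \mathbb E_xP^*(x,\pi_*,\pi_\rho)\ge1-\frac3\lambda .$$

The pipeline is granted exact optimization at any strength. The theorem concerns which policies the two frameworks can *specify*. By Theorem 1(a), this Nash policy cannot itself be sampled efficiently.

For ranking accuracy we identify the exact assumption. Call a data source $(d_0,\pi_D^1,\pi_D^2)$ *samplable* if a polynomial-time algorithm, on input $1^\lambda$, generates $(x,a^1,a^2)$ up to negligible total variation error.

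**Theorem 5** (proof in Appendix C). *The following are equivalent.*

1. *Assumption 1 holds.*
2. *For some polynomial-time ordered preference and samplable source, $\mathrm{acc}^*\ge1-\mathrm{negl}(\lambda)$, while every polynomial-size reward model has $\mathrm{acc}(R)\le\frac12+\mathrm{negl}(\lambda)$.*
3. *For some polynomial-time ordered preference, samplable source and polynomial $p$, every polynomial-size reward model has $\mathrm{acc}(R)\le\mathrm{acc}^*-1/p(\lambda)$ for all large $\lambda$.*

## 6 Practical Implications and Limitations

**Iteration does not repair a small reward model.** Retraining the reward model and restarting from $\pi_0$ only selects another member of $\mathcal R$. If the updates instead accumulate as $\pi_t\propto\pi_{t-1}e^{\tau_tR_t}$, with fixed-point $\tau_t$, the result is the KL-regularized maximizer of $\sum_t\tau_tR_t$. In setting (C), Theorem 3 then shows that about $W/K$ rounds are needed if each pair $(R_t,\tau_t)$ is described by $K$ bits.

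**Distribution shift.** By Theorem 1(b), each policy admits an accurate reward model. By Theorem 3(a), a fixed efficient reward model is at chance on almost all policies $\pi_0^w$, while one preference model is exact on all of them. This resembles the pattern in [37], where the two models differ mainly on the tasks least represented in training.

**Limitations.** The constructions are worst-case, and we do not claim that they are the mechanism behind any benchmark result. The lower bounds concern the pipelines of Definition 2. They do not cover generalization by the policy network during training. An implicit reward $\log(\pi/\pi_0)$ [28] contains the base policy and is therefore outside the small classes of Theorem 3.

Sharp preferences also matter. If $P^*$ follows a BT model with rewards bounded by a constant on all responses, its log-odds against one fixed response recover the reward, and there is no separation.

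## 7 Related Work

**RLHF under General Preferences.** The game formulation is developed in [15, 25, 33, 36, 37]. These works motivate it by the limited expressiveness of rewards, and study optimization and sample complexity. Recent theory compares pairwise and pointwise *losses* for a scalar model [24], asks what BT learning recovers [27], and studies how representations expose cycles [14]. Swamy et al. [34] attribute the value of reward models to a gap between generation and verification; see also [29]. Our results show that this gap can vanish for scoring while remaining arbitrarily large for comparing. Empirically, strong rankers can lose much of their advantage when used as scorers [35]. To our knowledge, no earlier work bounds the size of a reward model from below by that of the policy for a fixed, efficiently decidable total order.

**Comparing versus Scoring in Cryptography.** The closest earlier phenomenon is the contrast between order-preserving and order-revealing encryption [6, 7, 9]. Ideal order-revealing encryption, together with the attack in [6], gives ciphertexts that can be compared but have no efficient exact score. However, that primitive has no black-box construction from standard symmetric-key primitives [39]. We use only one-way functions, obtain a total order on all strings, and rule out every non-negligible advantage. In particular, the classical representation of orders by utilities [12] has no polynomial-time analogue under Assumption 1.

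**Borrowed Techniques.** The prefix terms in Lemma 2 are Blum's one-way sequences [4] (see also [8]), built on the tree of Goldreich, Goldwasser and Micali [17]. What we add is their embedding in a total order and the resulting discrepancy bound. Descending to a first disagreement is familiar from refereed delegation [10], and conflicts between communication and computation appear in [19]. Lemma 1 is an exactly samplable variant of a bound of Srinivasan and Yehudayoff [32], and Lemma 3 is the standard reduction of comparison to equality. We also use Yao's hybrid argument [38], the hash family of [1] with the leftover hash argument [20] as in big-key cryptography [3], and Lamport-style [23] equivocal commitments [13].

## 8 Conclusion

The absence of cycles does not make a preference model replaceable by a reward model of similar size. A reward model that can run the policy is enough for any preference, and there are total orders for which nothing much smaller is useful. A preference model avoids this cost because the policy supplies the second response. Whether natural tasks show the same dependence on policy size is an open empirical question.

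## References

[1] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[3] M. Bellare, D. Kane, P. Rogaway. Big-key symmetric encryption: resisting key exfiltration. CRYPTO, 2016.

[4] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.

[5] M. Blum, S. Micali. How to generate cryptographically strong sequences of pseudo-random bits. *SIAM J. Comput.*, 1984.

[6] A. Boldyreva, N. Chenette, Y. Lee, A. O'Neill. Order-preserving symmetric encryption. EUROCRYPT, 2009.

[7] D. Boneh, K. Lewi, M. Raykova, A. Sahai, M. Zhandry, J. Zimmerman. Semantically secure order-revealing encryption. EUROCRYPT, 2015.

[8] M. Bun. A computational separation between private learning and online learning. arXiv:2007.05665.

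[9] M. Bun, M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC, 2016.

[10] R. Canetti, B. Riva, G. Rothblum. Refereed delegation of computation. *Information and Computation*, 2013.

[11] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[12] G. Debreu. Representation of a preference ordering by a numerical function. In *Decision Processes*, 1954.

[13] G. Di Crescenzo, Y. Ishai, R. Ostrovsky. Non-interactive and non-malleable commitment. STOC, 1998.

[14] J. Dong, Y. Yu, P. Poupart. The representation-rationalizability tradeoff in reward learning. arXiv:2606.00291.

[15] M. Dudík, K. Hofmann, R. Schapire, A. Slivkins, M. Zoghi. Contextual dueling bandits. COLT, 2015.

[16] O. Goldreich. *Foundations of Cryptography, Volume 1*. Cambridge, 2001.

[17] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.

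[18] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[19] P. Harsha, Y. Ishai, J. Kilian, K. Nissim, S. Venkatesh. Communication vs. computation. *Computational Complexity*, 2007.

[20] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[21] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.

[22] D. Jiang, X. Ren, B. Y. Lin. LLM-Blender: ensembling large language models with pairwise ranking and generative fusion. ACL, 2023.

[23] L. Lamport. Constructing digital signatures from a one-way function. SRI technical report, 1979.

[24] J. Lee et al. Pointwise or pairwise: when do pairwise losses help reward learning, provably? arXiv:2609.37209.

[25] R. Munos et al. Nash learning from human feedback. ICML, 2024.

[26] L. Ouyang et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.

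[27] R. Pukdee, M.-F. Balcan, P. Ravikumar. What does preference learning recover from pairwise comparison data? arXiv:2602.10286.

[28] R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. NeurIPS, 2023.

[29] N. Razin, Y. Lin, J. Yao, S. Arora. Why is your language model a poor implicit reward model? arXiv:2507.07981.

[30] A. Rao, A. Yehudayoff. *Communication Complexity and Applications*. Cambridge, 2020.

[31] C. Maddison, D. Tarlow, T. Minka. A* sampling. NeurIPS, 2014.

[32] S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703.

[33] G. Swamy, C. Dann, R. Kidambi, Z. S. Wu, A. Agarwal. A minimaximalist approach to reinforcement learning from human feedback. ICML, 2024.

[34] G. Swamy, S. Choudhury, W. Sun, Z. S. Wu, J. A. Bagnell. All roads lead to likelihood: the value of reinforcement learning in fine-tuning. 2025.

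[35] C. Wang et al. RRC: unlocking generative reward models in LLM reinforcement learning via ranking-based reward construction. arXiv:2608.06310.

[36] Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? NeurIPS, 2023.

[37] C. Ye, W. Xiong, Y. Zhang, H. Dong, N. Jiang, T. Zhang. Online iterative reinforcement learning from human feedback with general preference model. NeurIPS, 2024.

[38] A. Yao. Theory and applications of trapdoor functions. FOCS, 1982.

[39] M. Zhandry, C. Zhang. Impossibility of order-revealing encryption in idealized models. TCC, 2018.

## A Proof of Theorem 1

We bound expectations over independent random coins. Some fixed choice then does at least as well.

**Part (a).** Fix a prompt and omit it from the notation. Let

$$\Phi(\pi')=P^*(\pi',\pi)-\eta^{-1}D_{\rm KL}(\pi'\|\pi_0).$$

Its maximizer is $\pi^\dagger\propto\pi_0e^{\eta P^*(\cdot,\pi)}$, and $\Phi(\pi^\dagger)-\Phi(\pi')=\eta^{-1}D_{\rm KL}(\pi'\|\pi^\dagger)$. In particular, $\mathrm{Gap}(\pi)=\eta^{-1}D_{\rm KL}(\pi\|\pi^\dagger)$.

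Changing the opponent from $\tilde\pi$ to $\pi$ changes any win rate by at most $\mathrm{TV}(\tilde\pi,\pi)$. With $K=D_{\rm KL}(\tilde\pi\|\pi^\dagger)$, Pinsker's inequality [11] gives

$$\mathrm{Gap}(\tilde\pi)\le K/\eta+2\,\mathrm{TV}(\tilde\pi,\pi)\le K/\eta+\sqrt{2K}+\sqrt{2\eta\,\mathrm{Gap}(\pi)}.\tag{2}$$

Let $\Delta=R_{\pi,m}-P^*(\cdot,\pi)$, so that $\tilde\pi\propto\pi^\dagger e^{\eta\Delta}$. Jensen's inequality and the variational formula for KL [2] give

$$K\le\eta\,\mathbb E_{\tilde\pi}\Delta-\eta\,\mathbb E_{\pi^\dagger}\Delta,\qquad 2\eta\,\mathbb E_{\tilde\pi}\Delta\le K+\ln\mathbb E_{\pi^\dagger}e^{2\eta\Delta}.$$

Over the coins, $\mathbb E\Delta(a)=0$, and $\mathbb Ee^{2\eta\Delta(a)}\le e^{\eta^2/(2m)}$ by Hoeffding's lemma. Hence $2\,\mathbb EK\le\mathbb EK+\eta^2/(2m)$. Substitute this into (2) and average over prompts, using concavity of the square root.

**Part (b).** The score is nondecreasing in the order, so it never reverses a strictly ordered pair. It separates such a pair whenever some $b_k$ lies weakly between its two members.

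If no $b_k$ does, then among $a^2,b_1,\dots,b_m$, the response $a^2$ is either the unique lowest one strictly above $a^1$ or the unique highest one strictly below $a^1$. Given $(x,a^1)$, these $m+1$ responses are i.i.d., so this has probability at most $2/(m+1)$. Each resulting tie costs $1/2$ in accuracy. ∎

## B Proofs for Section 4

### B.1 Pairs with Small Discrepancy

Let $(\alpha,\beta)$ be a random pair of distinct blocks. Write $\chi=+1$ if $\alpha$ is above $\beta$, and $\chi=-1$ otherwise. The pair has *discrepancy at most $\delta$* for a class $\mathcal F$ of $\{-1,0,1\}$-valued functions if

$$|\mathbb E[\chi f(\alpha)g(\beta)]|\le\delta\quad\text{for all } f\in\mathcal F \text{ and all } g \text{ with } |g|\le1 .$$

**Lemma 1.** *In setting (U), there is a pair, efficiently generated from $3n$ uniform bits, with discrepancy at most $10/n$ for all functions.*

*Proof.* Let $N=2^n$. Draw uniformly $\alpha\in\mathbb Z_N$, a sign $\zeta$, a scale $k\in\{0,\dots,n-1\}$, and then $d\in\{1,\dots,2^k\}$. Put $\beta=\alpha-\zeta d \bmod N$. Since $1\le d\le N/2$, we have $\beta\ne\alpha$.

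We have $\chi=\zeta$ unless the subtraction wraps around, which has probability $\mathbb Ed/N\le1/n$. Replacing $\chi$ by $\zeta$ therefore costs at most $2/n$.

Expand $f$ and $g$ in the characters of $\mathbb Z_N$. Since $\mathbb E_\zeta[\zeta e^{-i\theta\zeta d}]=-i\sin\theta d$, Cauchy–Schwarz and Parseval give

$$|\mathbb E[\zeta f(\alpha)g(\beta)]|\le\max_{|\theta|\le\pi}|\mathbb E\sin\theta d|.$$

For $\theta\neq0$, the bound $|\sin\theta d|\le|\theta|d$ and the geometric sum give

$$\big|\mathbb E[\sin\theta d\mid k]\big|\le\min\big\{2^k|\theta|,\ \pi/(2^k|\theta|)\big\}.$$

Split the sum over $k$ at $2^k|\theta|=\sqrt\pi$. Each part is at most $2\sqrt\pi$. The discrepancy is thus at most $(4\sqrt\pi+2)/n\le10/n$. ∎

**Lemma 2.** *In setting (C), there is a pair, efficiently generated from $2\lambda$ uniform bits, whose discrepancy for circuits of size $S'(\lambda)$ is negligible for every polynomial $S'$.*

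*Proof.* For a seed $s$, define $s_\emptyset=s$ and $s_{vb}=G_b(s_v)$. For $j\in\{0,1\}^k$, define the *prefix term* $t(s,j)$ of level $k$ by

$$t(s,\emptyset)=\ast,\qquad t(s,0j')=\langle t(G_0(s),j'),\,0^\lambda\rangle,\qquad t(s,1j')=\langle G_0(s),\,t(G_1(s),j')\rangle .$$

It is never a seed, and for $k=\lambda$ it has $O(\lambda^2)$ bits. Draw $s,j\in\{0,1\}^\lambda$ uniformly, and set $\alpha=t(s,j)$ and $\beta=s$. Let $z_j=+1$ if $s_j$ starts with 0, and $z_j=-1$ otherwise. We use three facts.

*(i) $\chi=z_j$.* Run Algorithm 1 on $t(s,j)$ and $s$. If $j=0j'$, the left children $t(G_0(s),j')$ and $G_0(s)$ differ, and the algorithm recurses on them. If $j=1j'$, the left children agree, and it recurses on $t(G_1(s),j')$ and $G_1(s)$. It ends by comparing $\ast$ with $s_j$.

*(ii) If $j'<j$ lexicographically, then $t(s,j')$ and $z_{j'}$ are efficiently computable from $t(s,j)$.* The term $t(s,j)$ lists the seeds $s_{u0}$ for which $u1$ is a prefix of $j$. Let $v$ be the longest common prefix of $j$ and $j'$. Then $v1$ is a prefix of $j$ and $v0$ is a prefix of $j'$, so $s_{v0}$ is listed. The leaf $s_{j'}$ descends from $s_{v0}$. Every seed needed for $t(s,j')$ is either already listed or descends from $s_{v0}$.

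*(iii) For every fixed $j$ and every polynomial-size $\{-1,0,1\}$-valued circuit $H$, we have $|\mathbb E_s[z_jH(t(s,j))]|\le2\lambda\epsilon_G$.* Here $\epsilon_G$ is the largest distinguishing advantage against $G$ of circuits of size $|H|+\mathrm{poly}(\lambda)$.

To see this, consider the $\lambda$ siblings of the path to $j$, together with $s_j$. In hybrid $i$, the first $i$ siblings and the path seed at depth $i$ are independent and uniform, and the later seeds are computed with $G$. Adjacent hybrids differ by replacing one output of $G$ with a uniform string. Hybrid 0 is the true distribution. In hybrid $\lambda$, the sign $z_j$ is uniform and independent of the siblings, which determine the term, so the expectation is zero. Each step changes the probability of each of the values $\pm1$ by at most $\epsilon_G$.

Now let $f$ have size $S'(\lambda)$. By (i) and Cauchy–Schwarz,

$$\big|\mathbb E[\chi f(\alpha)g(\beta)]\big|^2\le\mathbb E_s\Big(\mathbb E_j\,z_jf(t(s,j))\Big)^2=\mathbb E_{j,j'}\,\mathbb E_s\big[z_jz_{j'}f(t(s,j))f(t(s,j'))\big].$$

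The terms with $j=j'$ contribute at most $2^{-\lambda}$. If $j'<j$, then by (ii) the product of all factors other than $z_j$ is a circuit of size $O(S')+\mathrm{poly}(\lambda)$ applied to $t(s,j)$, so (iii) applies. The case $j<j'$ is symmetric. The right side is therefore at most $2^{-\lambda}+2\lambda\epsilon_G$. ∎

### B.2 From Pairs to Lists

From now on, $(\alpha,\beta)$ is the pair from Lemma 1 or Lemma 2. In (U), let $\delta=10/n$. In (C), every function of $\alpha$ used below has size $O(MS)+\mathrm{poly}(n,M,B)$, and $\delta$ is the negligible discrepancy for that size.

**Lemma 3** (cf. [30]). *Let $U(\alpha)$ and $V(\beta)$ be $L$-bit integers, let $f$ take values in $\{-1,0,1\}$, and let $|g|\le1$. In (C), let $U$ and $f$ have size as above. Then*

$$\big|\mathbb E[\chi f(\alpha)g(\beta)\mathbf 1\{U>V\}]\big|\le L\delta,$$

*and the same holds with $U<V$.*

*Proof.* Number the bits from the most significant one. For a uniformly random binary vector $u$,

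$$\mathbf 1\{U>V\}=\sum_{l=1}^LU_l(1-V_l)\mathbf 1\{U_{<l}=V_{<l}\}=\sum_{l=1}^L\mathbb E_u\Big[U_l(-1)^{\langle u,U_{<l}\rangle}\cdot(1-V_l)(-1)^{\langle u,V_{<l}\rangle}\Big].$$

Apply the discrepancy bound for each $l$ and $u$. For $U<V$, complement all bits. ∎

**The List.** For each binary string $v$ of length less than $h$, generate an independent pair $(c_{v0},c_{v1})=(\alpha_v,\beta_v)$, with sign $\chi_v$. For $i\in\{0,1\}^h$, let

$$a_i=(c_{i_1},\,c_{i_1i_2},\,\dots,\,c_{i_1\cdots i_h}).$$

This uses $\ell$ bits and defines $\mathsf L$. For every input, the $M$ responses are distinct.

**Lemma 4.** *Let $\pi_0$ be uniform on a list with $B$-bit scores $r_i$. Every rule in Definition 2 can be written as $I=\arg\max_i(Mr_i+o_i)$, where the random integer offsets $o_i$ are independent of the list and its scores. The numbers $Mr_i+o_i$ are always distinct and lie in $[0,2^{B+2h})$.*

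*Proof.* First write the rule as $\arg\max_i(r_i+\xi_i)$.

- For finite $\tau$, let the $\tau\xi_i$ be independent standard Gumbel variables [31].
- For $\tau=\infty$, let the $\xi_i$ be independent and uniform on $(0,1)$.
- For best-of-$k$, let $\xi_i=1/(t+1)$ if index $i$ is first drawn at time $t$. If it is never drawn, let $\xi_i+2^{B+1}$ be uniform on $(1/2,1)$, independently.

Almost surely the fractional parts of the $\xi_i$ are distinct. Let $p_i\in\{0,\dots,M-1\}$ be their ranks, and let $m_i=\lfloor\xi_i\rfloor$. The numbers $r_i+\xi_i$ are ordered in the same way as $M(r_i+m_i)+p_i$.

Shift the $m_i$ so that their minimum is zero. Whenever consecutive values differ by more than $2^B$, shrink that gap to $2^B$. Scores differ by less than $2^B$, so no comparison changes. Now $0\le r_i+m_i<M2^B$, and we take $o_i=Mm_i+p_i$. ∎

**Tests.** Given a list, its scores and a rule, we consider the following $2^M$ quantities in $[0,1]$.

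- The *accuracy test* is $\frac12+\frac1{2M^2}\sum_{i,i'}\chi(a_i,a_{i'})\,\mathrm{sgn}(r_i-r_{i'})$. Its chance value is $1/2$.
- For each nonempty $E\subseteq\{0,\dots,M-1\}$, the *rank test* is $\Pr_o[\mathrm{rank}(a_I)\in E]$. Its chance value is $|E|/M$.

The signal of a pipeline is the largest deviation of the mean of a test from its chance value. Each test is an average of Boolean functions of the list and scores, each with circuit size $\mathrm{poly}(n,M,B)$. For a rank test, average over the offsets. For the accuracy test, average over $i,i'$ and a tie-breaking coin.

**Lemma 5.** *Let the list be $\mathsf L(s)$ for uniform $s\in\{0,1\}^\ell$. Let $r_i=R_i(a_i)$, where the $B$-bit functions $R_i$ are fixed independently of $s$ and, in (C), have size at most $S+\mathrm{poly}(n,M)$. Then the mean of every test is within $M(B+2h)\delta$ of its chance value.*

We take this bound as $\epsilon_0$.

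*Proof.* For the accuracy test, take $i\ne i'$ with longest common prefix $v$, and condition on all pairs except the one at $v$. One score depends only on $\alpha_v$, the other depends only on $\beta_v$, and the order of the two responses is given by $\chi_v$. By Lemma 3, the corresponding summand has mean at most $2B\delta$ in absolute value.

For the rank tests, fix the offsets and put $L=B+2h$. For a leaf $i$ and $v=i_{<t}$, let $D_t(i)=\chi_v$ if $i_t=0$, and $D_t(i)=-\chi_v$ if $i_t=1$. Since responses are compared at their first differing block,

$$\mathrm{rank}(a_i)=\sum_{t=1}^h2^{h-t}\,\frac{1+D_t(i)}2 .$$

It suffices to show that $D(I)$ is close to uniform on $\{\pm1\}^h$. Replacing its coordinates by uniform signs one at a time, starting from the last, gives

$$\mathrm{TV}\big(D(I),\mathrm{Unif}\big)\le\frac12\sum_{t=1}^h\ \sum_{e\in\{\pm1\}^{t-1}}\big|\mathbb E\big[D_t(I)\mathbf 1\{D_{<t}(I)=e\}\big]\big|.\tag{3}$$

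Write $I\in v$ when $v$ is a prefix of $I$. All leaves below a node $v$ of depth $t-1$ share their first $t-1$ signs, which we denote by $D_{<t}(v)$. The expectation in (3) equals

$$\sum_{|v|=t-1}\mathbb E\Big[\mathbf 1\{D_{<t}(v)=e\}\ \chi_v\big(\mathbf 1\{I\in v0\}-\mathbf 1\{I\in v1\}\big)\Big].$$

Condition on all pairs except the one at $v$. This fixes $D_{<t}(v)$. Let $U$, $V$ and $Z$ be the maxima of $Mr_i+o_i$ over the leaves below $v0$, below $v1$, and not below $v$, respectively. At the root, put $Z=-1$. Then $U$ depends only on $\alpha_v$, $V$ depends only on $\beta_v$, and $Z$ is constant. Moreover,

$$\mathbf 1\{I\in v0\}=\mathbf 1\{U>Z\}\mathbf 1\{U>V\},\qquad \mathbf 1\{I\in v1\}=\mathbf 1\{V>Z\}\mathbf 1\{U<V\}.$$

By Lemma 3, the conditional mean of $\chi_v(\mathbf 1\{I\in v0\}-\mathbf 1\{I\in v1\})$ is at most $2L\delta$ in absolute value. After summing over $e$, each node $v$ therefore contributes at most $L\delta$ to the right side of (3). There are $M-1$ nodes. Averaging over the offsets finishes the proof. ∎

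### B.3 Proof of Theorem 2

Choose a test that attains $\mathrm{sig}(\rho)$. Write $T(x,s)$ for its value on the list $\mathsf L(s)$ with scores $R(x,\cdot)$, and write $F(x)=(F(q_1),\dots,F(q_\ell))$. If $s$ is uniform and independent of $x$, Lemma 5 applies for each fixed $x$. Hence

$$\big|\mathbb E\,T(x,F(x))-\mathbb E\,T(x,s)\big|\ge\gamma .$$

The same inequality holds for one of the Boolean functions that $T$ averages. That function makes at most $M$ parallel calls to $R$ and uses $\mathrm{poly}(n,M,B)$ further gates.

Replace the bits $F(q_r)$ by uniform bits one at a time. Some replacement changes the mean by at least $\gamma/\ell$. By averaging, fix the questions and bits at all other positions while keeping this difference. After a possible negation, we obtain a Boolean function $A(q,b)$ with

$$\mathbb E\,A(q,F(q))-\mathbb E\,A(q,b)\ge\gamma/\ell,$$

where $b$ is a uniform bit. Predict $b$ if $A(q,b)=1$, and $1-b$ otherwise. The success probability is

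$$\tfrac12+\tfrac12\mathbb E\big[A(q,F(q))-A(q,1-F(q))\big]\ge\tfrac12+\gamma/\ell .$$

Finally, fix the better value of $b$. ∎

### B.4 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Let $\gamma=2^{-\kappa}$ and $d=\lceil\log_2(W\ell)\rceil+2\kappa$. A question is a uniform pair $q=(y,u)$ with $y\in\mathbb F_{2^d}$ and $u\in\mathbb F_2^d$. Identify the field with $\mathbb F_2^d$, and define

$$F_w(y,u)=\Big\langle\sum_{i=1}^Ww_iy^{i-1},\,u\Big\rangle,\qquad\pi_0^w=\pi_0^{F_w}.$$

For part (b), recompute the list from $(w,x)$ and output the number of its members below $a$.

For part (a), note that distinct $w,w'$ give polynomials that agree at fewer than $W$ points. Therefore

$$\Pr_x[F_w(x)=F_{w'}(x)]\le2^{-\ell}(1+W2^{-d})^\ell\le2^{-\ell}(1+2\gamma^2).\tag{4}$$

Fix a pipeline, a test $T$ and a sign. With $s$ uniform, let $\mathcal B$ be the set of $w$ for which

$$\pm\big(\mathbb E\,T(x,F_w(x))-\mathbb E\,T(x,s)\big)>\gamma .$$

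Suppose that $\mathcal B$ is nonempty, and draw $w$ uniformly from it. A distribution on $\ell$ bits with collision probability $c$ is within $\frac12\sqrt{2^\ell c-1}$ of uniform, by Cauchy–Schwarz. Apply this to the law of $F_w(x)$ for each fixed $x$. Since $T\in[0,1]$, Jensen's inequality and (4) give

$$\gamma<\tfrac12\sqrt{2^\ell/|\mathcal B|+2\gamma^2}.$$

Hence $|\mathcal B|<2^{\ell+2\kappa-1}$. The union of these sets over all pipelines, all $2^M$ tests and both signs has size at most

$$|\mathcal R|\,2^{M+\ell+2\kappa}\le2^{W-\kappa}.$$

For every other $w$, Lemma 5 gives $\mathrm{sig}(\rho)\le\epsilon_0+\gamma$ for all $\rho\in\mathcal R$. ∎

*Proof of Proposition 1.* Write a response in base $2^{B-2}$, using $m=\lceil n/(B-2)\rceil$ digits. Choose a uniform digit position $k$ and a pairwise independent hash $H$ with uniform values in $\mathbb Z_{2^B}$. These choices take $O(n)$ bits. Set

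$$R(a)=H(\text{digits of } a \text{ above position } k)+(\text{digit } k \text{ of } a)\bmod 2^B .$$

Take $a>a'$. If they differ above position $k$, their scores are independent and uniform, so the sign of the score difference has mean zero. If they agree through position $k$, the scores tie.

With probability $1/m$, position $k$ holds their leading difference. The scores are then correctly ordered unless the reduction modulo $2^B$ separates them, which has probability less than $1/4$. Thus $\mathbb E\,\mathrm{sgn}(R(a)-R(a'))\ge1/(2m)$. Average over the data and fix the best $(k,H)$. ∎

## C Proofs for Section 5

**Construction.** Work in setting (C), and let $N=hn$. To generate a prompt, first draw a list $(a_i)=\mathsf L(s)$ with $s$ uniform. For every index $i$ and bit position $p\le N$, draw a seed $g_{i,p}$ and put

$$y_{i,p,a_i[p]}=G(g_{i,p}),\qquad y_{i,p,1-a_i[p]}\sim\mathrm{Unif}\{0,1\}^{2\lambda}.$$

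The prompt $x$ is the array $y$.

A response is now any string $(i,a,g_1,\dots,g_N)$ of length $n'=h+N+N\lambda$. It is *valid* if $G(g_p)=y_{i,p,a[p]}$ for all $p$. Invalid responses are tied at the bottom. Valid responses are ordered by their component $a$. This is a polynomial-time total preorder for every array $y$.

The *planted* responses are $\hat a_i=(i,a_i,g_{i,1},\dots,g_{i,N})$. Call $x$ *binding* if, for every $(i,p)$, exactly one of $y_{i,p,0}$ and $y_{i,p,1}$ is in the range of $G$. This fails with probability at most $MN2^{-\lambda}$.

**Lemma 6.** *Let $R$ have polynomial size, and give $a_i$ the score $R(x,\hat a_i)$. Then the mean of every test is within $\mathrm{negl}(\lambda)$ of chance. The bound is uniform over rules and over reward models of a given polynomial size.*

*Proof.* Replace each of the $MN$ uniform entries of $y$ by the image under $G$ of a fresh seed. A test is an average of polynomial-size circuits in the list, the planted seeds and $y$. By pseudorandomness, its mean changes negligibly.

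In the modified experiment, $y_{i,p,b}=G(g_{i,p,b})$ for both values of $b$, and the array $(g_{i,p,b})$ is uniform and independent of the list. Fix this array, and hence $x$. The score of $a_i$ is then $R_i(a_i)$, where

$$R_i(a)=R\big(x,(i,a,g_{i,1,a[1]},\dots,g_{i,N,a[N]})\big).$$

These circuits are fixed independently of the list, so Lemma 5 applies. ∎

*Proof of Theorem 4.* Let $M$ be the least power of two that is at least $\lambda$, and let $\eta$ be a polynomial with $\eta\ge\lambda n'$. Since $G$ is injective, the valid responses to a binding prompt are exactly the planted ones. Let $a^+$ be the highest of them. For any policy $\pi$,

$$P^*(x,a^+,\pi)=1-\tfrac12\pi(a^+|x).\tag{5}$$

We first bound $\pi_\rho(a^+|x)$. For a KL-regularized maximizer, it is at most the probability that the same rule, restricted to the planted responses, selects $a^+$.

For best-of-$k$, the valid draws form an i.i.d. uniform sequence of planted responses. Its length $k'$ has a law that does not depend on the binding prompt. The policy returns $a^+$ only if $k'\ge1$ and best-of-$k'$ on this sequence returns $a^+$.

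In both cases, Lemma 6 gives

$$\mathbb E_x\,\pi_\rho(a^+|x)\le1/M+\mathrm{negl}(\lambda),$$

where non-binding prompts are absorbed in the negligible term. The point mass on $a^+$ has KL divergence at most $n'$ from $\pi_0$. By (5),

$$\mathrm{Gap}(\pi_\rho)\ge\frac12-\frac1{2M}-\frac{n'}\eta-\mathrm{negl}(\lambda)\ge\frac12-\frac2\lambda .$$

The Nash policy has gap zero at each prompt, so (5) also gives $\pi_*(a^+|x)\ge1-2n'/\eta$ at each binding prompt. Its win rate against $\pi_\rho$ is therefore at least

$$1-\frac{2n'}\eta-\frac1{2M}-\mathrm{negl}(\lambda)\ge1-\frac3\lambda.\qquad∎$$

*Proof of Theorem 5.* **1 implies 2.** Use the construction with $M=2$ and any generator $G$. Let $\pi_D^1$ and $\pi_D^2$ be the conditional laws of $\hat a_0$ and $\hat a_1$ given $x$.

A binding prompt determines the list. Given such a prompt, the planted seeds are independent uniform preimages, so $\hat a_0$ and $\hat a_1$ are conditionally independent. The triple $(x,\hat a_0,\hat a_1)$ thus samples the source up to negligible error.

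The two planted responses are strictly ordered, so $\mathrm{acc}^*\ge1-\mathrm{negl}(\lambda)$. The accuracy test equals $\frac12+\frac14\chi(a_0,a_1)\,\mathrm{sgn}(r_0-r_1)$, so Lemma 6 gives $\mathrm{acc}(R)\le\frac12+\mathrm{negl}(\lambda)$.

**2 implies 3.** Take $p=4$.

**3 implies 1.** Suppose that Assumption 1 fails. We may take $p$ to be integer-valued. Apply Lemma 8, with error $1/(16p^2)$, to the map from the sampler's coins to its prompt. Given $x$, draw coins using the inverter and return the second response that the sampler produces from them.

For infinitely many $\lambda$, this samples $\pi_D^2(\cdot|x)$ with average total variation error at most $1/(16p^2)+\mathrm{negl}(\lambda)$. Use it to draw $m=4p$ independent reference responses. The proof of Theorem 1(b) shows that the expected accuracy is at least

$$\mathrm{acc}^*-\frac1{m+1}-\frac m{16p^2}-\mathrm{negl}(\lambda)>\mathrm{acc}^*-\frac1p .$$

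Fixing the coins gives a polynomial-size reward model with this accuracy for infinitely many $\lambda$. This contradicts statement 3. ∎

## D Technical Lemmas

We use two published results, in their forms for polynomial-size circuits. See [16] for background.

**Lemma 7** ([20]; [5, 18, 38] for the injective case). *Assumption 1 holds if and only if there is a polynomial-time $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ such that polynomial-size circuits distinguish $G(s)$, for uniform $s$, from a uniform string with only negligible advantage. If one-way permutations secure against polynomial-size circuits exist, $G$ can be chosen injective.*

**Lemma 8** ([21]). *Suppose that Assumption 1 fails. Let $f_\lambda$ be a polynomial-time computable family of functions on $\mathrm{poly}(\lambda)$ bits, and let $p$ be a polynomial. Then there is a randomized polynomial-size circuit family $\mathrm{Inv}$ such that, for infinitely many $\lambda$ and uniform $r$, the pairs $(r,f_\lambda(r))$ and $(\mathrm{Inv}(f_\lambda(r)),f_\lambda(r))$ are within total variation distance $1/p(\lambda)$.*
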